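# Sharp Time Regularity of Optimal Controls for Parabolic Variational Inequalities with an Arbitrary Convex Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal controls of a semilinear parabolic variational inequality in Hilbert space, with a possibly nonsymmetric principal part and an arbitrary lower semicontinuous convex potential. The controller is bounded into the pivot space and the initial value is compatible. The control cost is strongly convex and independent of time, and the state cost is Lipschitz on bounded sets. If the forcing term has $\sigma\in[0,1/2)$ time derivatives in $L^2$, then every locally optimal control has $L^2$ modulus of continuity $O(h^\theta)$, where $\theta=(1+2\sigma)/(3+2\sigma)$. This exponent is sharp for every $\sigma$. For autonomous problems, optimal controls belong to $H^s$ for all $s<1/2$. Even in the plane they can be nowhere differentiable, so in general no adjoint state of bounded variation represents them. If the forcing is Lipschitz in time, the state cost is nonnegative and the minimum is attained, the backward Euler method approximates the optimal value with every order below one.

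## 1. Introduction

This paper concerns the smoothness in time of optimal controls for the variational inequality
$$
\begin{aligned}
&(x'(t)+Ax(t),x(t)-z)+\phi(x(t))-\phi(z)\le (f(t,x(t))+Bv(t),x(t)-z)\\
&\qquad\text{for all } z\in V \text{ and a.e. } t\in(0,T),\qquad x(0)=x_0 .
\end{aligned}\tag{1}
$$
The spaces $V\subset H\subset V^*$ form a Hilbert triple. The operator $A\in\mathcal L(V,V^*)$ satisfies Gårding's inequality, and $\phi:V\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. The map $f(t,\cdot)$ is Lipschitz from $V$ to $H$, and $B\in\mathcal L(Y,H)$ for a Hilbert space $Y$. We minimize
$$
J(v)=\ell(x(v))+\int_0^T r(v(t))\,dt,\qquad v\in L^2(0,T;Y).\tag{2}
$$
Here $\ell$ is Lipschitz on bounded subsets of $L^2(0,T;V)\cap C([0,T];H)$ and $r$ is strongly convex. Since $r$ may be infinite, a constraint $v(t)\in U$ with $U$ closed and convex is included.

Problem (1), with quadratic costs, is the subject of Ju and Jeong [1]. They aim to describe the optimal control completely through an adjoint equation that contains a derivative of $\partial\phi$, and they impose differentiability hypotheses for this purpose. For obstacle problems and for smooth convex constraints, adjoint equations with measure terms are available [2, 3]. Directional differentiability of the solution map is known for unilateral parabolic obstacle problems [4], and was recently proved for bilateral ones [5]. Regularity of an optimal control is traditionally deduced from such an optimality system, as in [6]. For a general $\phi$ we know of no earlier result on its regularity in time.

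We determine this regularity without differentiability, symmetry or compactness assumptions. We do assume that $Ax_0+\partial\phi(x_0)$ meets $H$. Suppose that $f$ has $\sigma\in[0,1/2)$ derivatives in time, in the sense of assumption (F$_\sigma$) below. Our main result, Theorem 7, states that every locally optimal control $u$ satisfies
$$
\int_0^{T-h}|u(t+h)-u(t)|^2dt\le Ch^{2\theta},\qquad \theta=\theta(\sigma):=\frac{1+2\sigma}{3+2\sigma}.\tag{3}
$$
Thus the exponent is $1/3$ when $f$ is only square integrable in time. It can be taken arbitrarily close to $1/2$ when $f$ is autonomous.

Section 2 contains the estimates for the state. Its first lemma is of the type developed by Savaré [7], and we include a proof of the form we need. The main tool is Theorem 3. It is obtained by comparing each of two trajectories with a time translate of the other.

In Section 3 we prove (3) by comparing $u$ with its piecewise constant averages. The idea of extracting fractional smoothness directly from minimality is familiar from elliptic theory [8].

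In Section 4 we show that $\theta(\sigma)$ cannot be increased for any $\sigma$. We also show that every real function of finite 2-variation is a component of the unique optimal control of an autonomous problem in $\mathbb R^2$. Consequently the optimality system sought in [1] has no extension to general convex potentials, even if measures are admitted in the adjoint equation.

Section 5 treats the backward Euler method. For the state equation it has order $1/2$ for square integrable data and order $1$ for regular data [7, 9, 10]. Only the first of these estimates applies directly to discrete optimal controls. We prove that the optimal values converge with every order below $1$, provided that $f$ is Lipschitz in time, $\ell\ge0$, and an optimal control exists.

## 2. Regularity for Solutions

All Hilbert spaces are real and separable. We write $\|\cdot\|$ for the norm of $V$, $|\cdot|$ for the norms of $H$ and $Y$, and $(\cdot,\cdot)$ for inner products and for the pairing of $V^*$ with $V$. We assume
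$$
|z|\le\|z\|,\qquad (Az,z)\ge\omega\|z\|^2-\omega'|z|^2,\qquad z\in V,\tag{4}
$$
with $\omega>0$, and we put $\mathcal X=L^2(0,T;V)\cap C([0,T];H)$. Throughout, $0\le\sigma<1/2$. The following assumptions will be used.

**(F)** The map $f:[0,T]\times V\to H$ is measurable in $t$, $f(\cdot,0)\in L^2(0,T;H)$, and $|f(t,z_1)-f(t,z_2)|\le L\|z_1-z_2\|$.

**(F$_\sigma$)** Assumption (F) holds, and $\|f(\cdot,x(\cdot))\|_{H^\sigma(0,T;H)}\le C(1+\|x\|_{H^\sigma(0,T;V)})$ for all $x\in H^\sigma(0,T;V)$.

**(I)** There is $\xi_0\in\partial\phi(x_0)$ with $Ax_0+\xi_0\in H$.

Assumption (F$_0$) is the same as (F). Assumption (F$_\sigma$) holds if $f=f_0(t)+f_1(t,x)$, where $f_0\in H^\sigma(0,T;H)$ and $f_1$ is Lipschitz on $[0,T]\times V$.

Take $x-x_0$ as the new unknown, and replace $A$, $\phi$ and $f$ by
$$
A+\omega',\qquad \phi(x_0+\cdot)-\phi(x_0)-(\xi_0,\cdot),\qquad f(t,x_0+x)+\omega'x-Ax_0-\xi_0 .
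$$
This preserves the assumptions. Hence, except in the examples of Section 4, we suppose that
$$
x_0=0,\qquad \phi\ge0=\phi(0),\qquad (Az,z)\ge\omega\|z\|^2.\tag{5}
$$

We denote by $|\cdot|_s$ the norm of $H^s(\mathbb R;H)$ or $H^s(\mathbb R;Y)$, by $\|\cdot\|_s$ that of $H^s(\mathbb R;V)$, and by $|\cdot|_\infty$ that of $L^\infty(\mathbb R;H)$. Controls and forcing terms on $(0,T)$ are extended by zero, which is a bounded operation on $H^s$ for $0\le s<1/2$. We write $\delta_kx=x(\cdot+k)-x$ and $\hat x$ for the unitary Fourier transform. Integrals without limits are over $\mathbb R$.

We begin with the problem on the whole line,
$$
x'+Ax+\xi=g,\qquad \xi(t)\in\partial\phi(x(t))\ \text{ a.e.},\qquad x\in H^1(\mathbb R;H)\cap L^2(\mathbb R;V).\tag{6}
$$
If $g\in L^2(\mathbb R;H)$, any solution has $\xi\in L^2(\mathbb R;V^*)$. Since $0\le\phi(x)\le(\xi,x)$, the function $\phi(x)$ is integrable. Therefore
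$$
N(k):=-\int(\xi,\delta_kx)\,dt=\int\big[\phi(x(t+k))-\phi(x(t))-(\xi(t),\delta_kx(t))\big]dt\ge0\tag{7}
$$
for every $k\in\mathbb R$.

**Lemma 1.** *For every $g\in L^2(\mathbb R;H)$, problem (6) has a unique solution $x=\Sigma g$. It vanishes on $(-\infty,0]$ if $g$ does. If $g\in H^\sigma(\mathbb R;H)$, then*
$$
|x|_{1+\sigma}+\|x\|_{1/2+\sigma}\le C|g|_\sigma,\tag{8}
$$
$$
N(k)+\|\delta_kx\|_0^2+|\delta_kx|_\infty^2\le C|k|^{1+2\sigma}|g|_\sigma^2,\qquad k\in\mathbb R.\tag{9}
$$

*Proof.* Monotonicity of $\partial\phi$ and (5) give uniqueness, the assertion about negative times, and the bounds $\omega\|x\|_0\le|g|_0$ and $\omega\|x_1-x_2\|_0\le|g_1-g_2|_0$.

We next prove (8) and (9) for a given solution. Put
$$
Q(k)=\int2(1-\cos k\lambda)\,|\hat g(\lambda)|\,|\hat x(\lambda)|\,d\lambda .
$$
Apply $\delta_k$ to (6) and test with $\delta_kx$. Since $\int(\delta_k\xi,\delta_kx)=N(k)+N(-k)$, we obtain
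$$
N(k)+N(-k)+\omega\|\delta_kx\|_0^2\le Q(k).\tag{10}
$$
Now test (6) with $2\delta_kx-\delta_{2k}x=-\delta_k^2x$. Plancherel's theorem, (7) and (10) give
$$
\int\lambda(2\sin k\lambda-\sin2k\lambda)|\hat x|^2d\lambda
=2N(k)-N(2k)-\int(\delta_{-k}(g-Ax),\delta_kx)\,dt\le CQ(k).
$$
Let $k>0$. Replace $k$ by $k\rho$ and integrate against $e^{-\rho}d\rho$ over $\rho>0$. With $b=k\lambda$, the factor $2\sin b-\sin2b$ becomes $6b^3/((1+b^2)(1+4b^2))$, and $1-\cos b$ becomes $b^2/(1+b^2)$. Hence
$$
\frac1k\int\min(k|\lambda|,1)^4|\hat x|^2d\lambda\le C\int\min(k|\lambda|,1)^2|\hat g|\,|\hat x|\,d\lambda .\tag{11}
$$
Put $\lambda_n=\min(|\lambda|,n)$. For $0<p<q$, the integral $\int_{1/n}^\infty k^{-1-p}\min(k|\lambda|,1)^q\,dk$ is comparable to $\lambda_n^p$, uniformly in $n$ and $\lambda$. Multiply (11) by $k^{-2-2\sigma}$ and integrate over $k>1/n$. Since $1+2\sigma<2$, this yields
$$
\int\lambda_n^{2+2\sigma}|\hat x|^2d\lambda\le C\int\lambda_n^{1+2\sigma}|\hat g|\,|\hat x|\,d\lambda .
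$$
Both sides are finite. The Cauchy–Schwarz inequality and $n\to\infty$ give $|x|_{1+\sigma}\le C|g|_\sigma$.

It follows that $\int|\lambda|^{1+2\sigma}|\hat g||\hat x|\le C|g|_\sigma^2$, and so
$$
Q(k)\le C|k|^{1+2\sigma}|g|_\sigma^2,\qquad \int_0^\infty Q(k)k^{-2-2\sigma}dk\le C|g|_\sigma^2 .
$$
Together with (10) and the embedding $H^{1+\sigma}\subset C^{1/2+\sigma}$, these bounds prove (8) and (9).

It remains to prove existence. The part of $A+\partial\phi$ in $H$ is maximal monotone, by the solvability of coercive elliptic variational inequalities. For $g\in C_c^\infty(\mathbb R;H)$ there is thus a Lipschitz solution that vanishes to the left of the support of $g$ [11, Chapter III]. To the right of the support, $|x|$ and $|x'|$ decay exponentially by (5). The energy inequality gives $x\in L^2(\mathbb R;V)$, so (6) holds.

For general $g$, take such data $g_n\to g$ in $L^2(\mathbb R;H)$. The solutions converge in $L^2(\mathbb R;V)$ and, by (8), weakly in $H^1(\mathbb R;H)$. The multipliers $\xi_n$ then converge weakly in $L^2(\mathbb R;V^*)$, and the inclusion passes to the limit. ∎

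**Lemma 2.** *Assume (F$_\sigma$) and (I). With any $w\in L^2(0,T;H)$ in place of $Bv$, problem (1) has a unique solution in $H^1(0,T;H)\cap L^2(0,T;V)$. The map $w\mapsto x$ is Lipschitz into $\mathcal X$. The state $x(v)$ is the restriction of $\Sigma g(v)$, where $g(v)=f(\cdot,x(v))+Bv$. Moreover,*
$$
|f(\cdot,\Sigma g)|_\sigma\le C(1+|g|_0),\qquad |g(v)|_s\le C(1+|v|_s)\quad(0\le s\le\sigma).\tag{12}
$$

*Proof.* Let $g_1,g_2$ vanish for $t<0$, and put $y=\Sigma g_1-\Sigma g_2$. For $\gamma>0$,
$$
\tfrac12\tfrac{d}{dt}|y|^2+\omega\|y\|^2\le\gamma|y|^2+(4\gamma)^{-1}|g_1-g_2|^2 .
$$
So for large $\gamma$, the map $x\mapsto\Sigma(f(\cdot,x)+w)$ is a contraction of $L^2(0,T;V)$ with weight $e^{-2\gamma t}$. The same inequality gives uniqueness and Lipschitz dependence. In particular $|g(v)|_0\le C(1+|v|_0)$.

The first bound in (12) follows from (F$_\sigma$) and $\|\Sigma g\|_{1/2}\le C|g|_0$. The second follows from the first. ∎

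The next theorem shows how little the state responds to an oscillating change of the data.

**Theorem 3.** *Let $g_1,g_2\in H^\sigma(\mathbb R;H)$ satisfy $|g_i|_\sigma\le K$. Let $(x_i,\xi_i)$ solve (6) with data $g_i$, and put*
$$
y=x_1-x_2,\qquad d^2=\|y\|_0^2+\int(\xi_1-\xi_2,y)\,dt .
$$

*(1) For every $k>0$,*
$$
|y'|_0\le C\big(k^{-1/2}d+k^\sigma K+|g_1-g_2|_0\big).\tag{13}
$$

*(2) Suppose that $g_1-g_2=W'+\rho$, where $W\in H^{1+\sigma}(\mathbb R;H)$, $|W'|_\sigma\le K$, and $|\rho(t)|\le L\mathbf 1_{(0,T)}(t)\|y(t)\|$. Then, for $0<k\le1$,*
$$
|y|_\infty+\|y\|_0\le C\big(k^{-1/2}|W|_0+k^{1/2+\sigma}K\big).\tag{14}
$$

*Proof.* (1) By convexity,
$$
\phi(x_2(t+k))\ge\phi(x_1(t))+(\xi_1(t),\delta_kx_2(t)-y(t)),
$$
$$
\phi(x_1(t+k))\ge\phi(x_2(t))+(\xi_2(t),\delta_kx_1(t)+y(t)).
$$
Add these inequalities and integrate. The values of $\phi$ cancel, leaving
$$
\int(\xi_1,\delta_kx_2)+\int(\xi_2,\delta_kx_1)\le\int(\xi_1-\xi_2,y)\le d^2 .
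$$
With $N_i$ defined by (7) for $x_i$, this gives
$$
-\int(\xi_1-\xi_2,\delta_ky)\le N_1(k)+N_2(k)+d^2.\tag{15}
$$
Test the difference of the two equations with $\delta_ky$. The term containing $A$ is at most $Cd\|\delta_ky\|_0$. By (15) and (9),
$$
\int(y',\delta_ky)\le C(d^2+k^{1+2\sigma}K^2)+k\,|g_1-g_2|_0\,|y'|_0 .
$$
By (8) we also have $|\delta_ky-ky'|_0\le Ck^{1+\sigma}K$. Therefore
$$
k|y'|_0^2\le C(d^2+k^{1+2\sigma}K^2)+k\big(|g_1-g_2|_0+Ck^\sigma K\big)|y'|_0,
$$
which implies (13).

(2) Test the difference of the equations with $y$ on $(-\infty,t)$, and integrate the term containing $W'$ by parts:
$$
\tfrac12|y(t)|^2+\int_{-\infty}^t\big[\omega\|y\|^2+(\xi_1-\xi_2,y)\big]
\le(W(t),y(t))+|W|_0|y'|_0+L\int_{-\infty}^t\mathbf 1_{(0,T)}\|y\|\,|y| .
$$
Put $E=|y|_\infty+d$. Since $|W|_\infty^2\le2|W|_0|W'|_0$, the inequalities of Young and Gronwall give
$$
E^2\le C|W|_0\big(|W'|_0+|y'|_0\big).
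$$
Splitting frequencies at $1/k$ gives $|W'|_0\le k^{-1}|W|_0+k^\sigma K$. Also $|g_1-g_2|_0\le|W'|_0+Ld$. Inserting (13), we find
$$
E^2\le C|W|_0\big(k^{-1/2}E+k^{-1}|W|_0+k^\sigma K\big).
$$
Young's inequality now yields (14). ∎

**Remark 4.** The energy inequality gives $d\le C|g_1-g_2|_0$. Hence, for $\sigma>0$, (13) shows that $g\mapsto x'$ is Hölder continuous in the $L^2$ norms on bounded subsets of $H^\sigma$, with exponent $2\sigma/(1+2\sigma)$. Interpolating between (8) and the Lipschitz estimate gives only $\sigma/(1+\sigma)$. This improvement is what leads to the sharp exponent in (3).

We shall twice use the following fact. Call $\xi^*$ an *$\eta$-subgradient* of $\phi$ at $x^*$ if $\phi(z)\ge\phi(x^*)-\eta+(\xi^*,z-x^*)$ for all $z$. Adding two subgradient inequalities then gives
$$
(\xi-\xi^*,x-x^*)\ge-\eta\qquad\text{whenever }\xi\in\partial\phi(x).\tag{16}
$$

## 3. Regularity for Optimal Controls

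Our assumption on the cost function (2) is as follows.

**(J)** The function $\ell:\mathcal X\to\mathbb R$ is Lipschitz on bounded sets. The function $r:Y\to(-\infty,\infty]$ is proper and lower semicontinuous, and $r-\nu|\cdot|^2$ is convex for some $\nu>0$.

This covers quadratic tracking of distributed and terminal values. We call $u$ *locally optimal* if $J(u)<\infty$ and $J(u)\le J(v)$ for all $v$ in a neighborhood of $u$ in $L^2(0,T;Y)$.

For $0<h\le T$, divide $[0,T]$ at the nodes $0,h,\dots,(\lfloor T/h\rfloor-1)h,T$. Each cell has length between $h$ and $2h$, and the partition for $h$ refines that for $2h$. An *$h$-step function* is a function that is constant on these cells. Let $\Pi_h$ be the orthogonal projection onto $h$-step functions, given by averaging over the cells.

**Lemma 5.** *Let $0\le s<1/2$, let $v\in H^s(0,T)$, and let $w$ be an $h$-step function, both with values in $H$ or in $Y$. Then*
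$$
|v-\Pi_hv|_0\le Ch^s|v|_s,\qquad |\Pi_hv|_s\le C|v|_s,\tag{17}
$$
$$
|\delta_kw|_0\le2\min(1,|k|/h)^{1/2}|w|_0,\qquad |w|_s\le Ch^{-s}|w|_0 .\tag{18}
$$

*Proof.* These estimates are standard. For $|k|\le h$, the quantity $|\delta_kw|_0^2$ is $|k|$ times the sum of the squared jumps of $w$, so it equals $(|k|/h)|\delta_hw|_0^2$. For $s>0$, the square of the $H^s$ norm is equivalent to $|w|_0^2+\int_0^\infty|\delta_kw|_0^2k^{-1-2s}dk$. These two facts give (18).

The first bound in (17) follows from $|v-\Pi_hv|_0^2\le h^{-1}\int_{|k|<2h}|\delta_kv|_0^2dk$. For the second, apply the preceding identity to $w=\Pi_hv$ when $k<h$, and use $|\delta_kw|_0\le|\delta_kv|_0+2|v-w|_0$ when $k\ge h$. ∎

**Lemma 6.** *Assume (F$_\sigma$), (I) and (J). Let $0\le s\le\sigma$ and $M>0$. There is $C$ such that*
$$
J(\Pi_hv)+\frac\nu2|v-\Pi_hv|_0^2\le J(v)+Ch^{2\theta(s)}(1+|v|_s)\tag{19}
$$
*for all $h\in(0,T]$ and all $v\in H^s(0,T;Y)$ with $|v|_0\le M$.*

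*Proof.* Put $a=|v-\Pi_hv|_0$. Jensen's inequality for $r-\nu|\cdot|^2$ gives
$$
\int_0^Tr(\Pi_hv)\,dt+\nu a^2\le\int_0^Tr(v)\,dt .
$$
The function $W(t)=\int_0^tB(v-\Pi_hv)$ vanishes at the nodes and outside $[0,T]$. Hence $|W|_0\le Cha$.

Apply Theorem 3(2), with $s$ in place of $\sigma$, to $g(v)$ and $g(\Pi_hv)$. The term $\rho$ is the difference of the values of $f$. By (12) and (17) we may take $K=C(1+|v|_s)$. The two states lie in a bounded subset of $\mathcal X$ determined by $M$. Thus, for $0<k\le1$,
$$
\ell(x(\Pi_hv))-\ell(x(v))\le C\big(k^{-1/2}ha+k^{1/2+s}K\big)\le\frac\nu2a^2+C\big(h^2k^{-1}+k^{1/2+s}K\big).
$$
Choose $k=(h/T)^{4/(3+2s)}$. Then $h^2k^{-1}$ and $k^{1/2+s}$ are both constant multiples of $h^{2\theta(s)}$. ∎

**Theorem 7.** *Assume (F$_\sigma$), (I) and (J), with $0\le\sigma<1/2$. Let $u$ be locally optimal and put $\theta=(1+2\sigma)/(3+2\sigma)$. Then*
$$
|\delta_hu|_0\le Ch^\theta,\qquad J(\Pi_hu)\le J(u)+Ch^{2\theta},\qquad 0<h\le T,\tag{20}
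$$
*and $x(u)\in H^{1+\sigma}(0,T;H)\cap H^{1/2+\sigma}(0,T;V)$.*

*In particular, (20) holds with $\theta=1/3$ when $f$ satisfies only (F). If $f$ is Lipschitz on $[0,T]\times V$, then $u\in H^s(0,T;Y)$ for every $s<1/2$.*

*Proof.* Suppose that $u\in H^s(0,T;Y)$ for some $s\in[0,\sigma]$. Since $\Pi_hu\to u$ in $L^2$, we have $J(\Pi_hu)\ge J(u)$ for small $h$. Lemma 6 gives
$$
|u-\Pi_hu|_0\le Ch^{\theta(s)},
$$
first for small $h$ and then, after enlarging $C$, for all $h\le T$.

Put $h_j=2^{-j}T$, $w_0=\Pi_Tu$ and $w_j=\Pi_{h_j}u-\Pi_{h_{j-1}}u$ for $j\ge1$. Then $u=\sum_jw_j$, and $w_j$ is an $h_j$-step function with $|w_j|_0\le Ch_j^{\theta(s)}$. Since $0<\theta(s)<1/2$, (18) gives
$$
|\delta_hu|_0\le C\sum_{j\ge0}\min(1,h/h_j)^{1/2}h_j^{\theta(s)}\le Ch^{\theta(s)} .
$$
Hence $u\in H^{s'}$ for every $s'<\theta(s)$. The gain
$$
\theta(s)-s=\frac{(1-2s)(1+s)}{3+2s}
$$
has a positive lower bound on $[0,\sigma]$. Starting from $s=0$, we therefore reach $u\in H^\sigma$ in finitely many steps. The argument with $s=\sigma$, together with (19), proves (20).

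The regularity of the state follows from (8) and (12). For the last assertion, let $\sigma\uparrow1/2$. ∎

## 4. Sharpness and the Adjoint State

Both constructions below define $\phi$ as a supremum of prescribed minorants, as in Rockafellar's theorem on cyclically monotone sets [12].

**Theorem 8.** *Let $0\le\sigma<1/2$ and $s>\theta(\sigma)$. There is a problem satisfying (F$_\sigma$), (I) and (J), with $V=H$ infinite dimensional, $A=0$ and $f$ independent of $x$, which has the following properties.*

*(1) Optimal controls exist, and none of them belongs to $H^s(0,T;Y)$.*

*(2) The infimum of $J$ over $h$-step controls, minus $\min J$, is not $O(h^{2s})$ as $h\to0$.*

*Proof.* We may assume $s<1/2$. Take $T=1$, and choose $\beta\in(\sigma,1/2)$ and $\alpha$ with $\theta(\beta)<\alpha<s$. We use a rough forcing term as a clock. This lets a fixed convex potential imitate a rapidly rocking constraint, with which the optimal control resonates.

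*Step 1: the clock.* Regard $Z=\ell^2(\mathbb C)$ as a real Hilbert space, and put
$$
q(t)=\big(2^{-j\beta}e^{i2^jt}\big)_{j\ge0},\qquad p(t)=\big(2^{-j}q_j(t)\big)_{j\ge0}.
$$
Then $p'=iq$ and $q\in C^\beta([0,1];Z)\subset H^\sigma(0,1;Z)$. For $t,t'\in[0,1]$,
$$
(q(t'),p(t')-p(t))=\sum_{j\ge0}2^{-j(1+2\beta)}\big(1-\cos2^j(t-t')\big)\ge c|t-t'|^{1+2\beta}.\tag{21}
$$
To see the inequality, keep the term with $1\le2^j|t-t'|<2$.

*Step 2: a rocking line.* Let $h>0$ be small, with $1/(2\pi h)$ an integer. Put
$$
a=h^\alpha,\qquad v^*(t)=a\sin(t/h),\qquad e(t)=\big(\sqrt{1-v^*(t)^2},\,v^*(t)\big)\in\mathbb R^2 .
$$
Let $n(t)$ be $e(t)$ rotated through a right angle. Then $|e'|=|n'|\le2a/h$. Also $a^2\ge h$, because $\alpha<1/2$. Put $\mu=3a^3/h$ and
$$
\psi_t(y)=\mu|(n(t),y)|\quad\text{if }|y|\le a^2,\qquad \psi_t(y)=\infty\quad\text{otherwise}.
$$
For a scalar control with $|v|\le a$, define
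$$
y^*(t)=e(t)\int_0^tv\,v^*\,dt' .
$$
Then $|y^*|\le a^2$ and $(n,y^*)=0$. The vector $(0,v)-(y^*)'$ is orthogonal to $e$. It therefore equals $\kappa n$, where $|\kappa|\le a+2a^3/h\le\mu$.

*Step 3: a potential independent of time.* On $\mathbb R^2\times Z$ define
$$
\phi_h(y,z)=\sup_{t'\in[0,1]}\big[\psi_{t'}(y)+(q(t'),z-p(t'))\big].\tag{22}
$$
This function is convex and lower semicontinuous. By (21), it vanishes at $X^0=(0,p(0))$, and $(0,q(0))$ is a subgradient there. Consider the system
$$
X'+\partial\phi_h(X)\ni\big((0,v),(1+i)q\big),\qquad X(0)=X^0,\qquad X=(y,z).\tag{23}
$$
Put $X^*=(y^*,p)$ and $\Xi^*=(\kappa n,q)$. Then $X^*(0)=X^0$, and $(X^*)'+\Xi^*$ is the right side of (23). Taking $t'=t$ in (22) gives
$$
\phi_h(P)\ge(\Xi^*(t),P-X^*(t))\qquad\text{for all }P\in\mathbb R^2\times Z.
$$
On the other hand, $\psi_{t'}(y^*(t))\le\mu a^2|n(t')-n(t)|\le6a^6h^{-2}|t-t'|$. By (21),
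$$
\phi_h(X^*(t))\le\eta:=\sup_{b\ge0}\big(6a^6h^{-2}b-cb^{1+2\beta}\big)\le C(a^6h^{-2})^{(1+2\beta)/(2\beta)} .
$$
Thus $\Xi^*(t)$ is an $\eta$-subgradient at $X^*(t)$. By (16), $|X-X^*|^2\le2\eta$ on $[0,1]$.

The inequality $\alpha>\theta(\beta)$ is equivalent to $(6\alpha-2)(1+2\beta)>8\alpha\beta$. Hence $\eta=o(a^4)$ as $h\to0$.

*Step 4: resonance.* For $|v|\le a$, put
$$
J_h(v)=\int_0^1v^2dt-2(e(1),y(1)).
$$
Step 3 shows that, uniformly in $v$,
$$
J_h(v)=|v-v^*|_0^2-\tfrac12a^2+o(a^2).\tag{24}
$$

A minimizer exists. Indeed, if $v_j\rightharpoonup v$, then $W_j(t)=\int_0^t((0,v_j-v),0)\,dt'$ tends to zero uniformly. The differences $D_j$ of the corresponding states are bounded in $H^1$ by Lemma 1, and
$$
\tfrac12|D_j(1)|^2\le(W_j(1),D_j(1))-\int_0^1(W_j,D_j')\,dt\to0 .
$$
So $J_h$ is weakly lower semicontinuous on the weakly compact set of admissible controls.

By (24), every minimizer $u_h$ satisfies $|u_h-v^*|_0=o(a)$. Since $\Pi_{2\pi h}v^*=0$, we have $|u_h-\Pi_{2\pi h}u_h|_0\ge a/2$ for small $h$. From (17) and (24) we conclude that
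$$
|u_h|_s\ge c\,h^{\alpha-s},\qquad J_h(v)-\min J_h\ge\tfrac14h^{2\alpha}\quad\text{for every admissible $2\pi h$-step control }v.\tag{25}
$$

*Step 5: the direct sum.* Put $c_j=2^{-j}$. Choose $h_j\to0$ so fast that (25) holds for each $h_j$ and $c_jh_j^{\alpha-s}\to\infty$. Write $e_j$ for the corresponding function $e$.

Let $V=H$ be the Hilbert sum of countably many copies of $\mathbb R^2\times Z$, with elements $X=(X_j)$, $X_j=(y_j,z_j)$. Let $Y=\ell^2(\mathbb R)$ and $A=0$, and define
$$
\phi(X)=\sum_jc_j^2\phi_{h_j}(X_j/c_j),\qquad x_0=(c_jX^0)_j,
$$
$$
f(t)=\big(c_j(0,(1+i)q(t))\big)_j,\qquad Bv=\big(((0,v_j),0)\big)_j .
$$
Subtracting from each $\phi_{h_j}$ its tangent plane at $X^0$ writes $\phi$ as a continuous affine function plus a sum of nonnegative lower semicontinuous convex functions that vanish at $x_0$. So $\phi$ is admissible and (I) holds. Assumption (F$_\sigma$) holds by Step 1.

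Let $\ell(X)=-2\sum_jc_j(e_j(1),y_j(1))$. Let $r(v)=|v|^2$ if $|v_j|\le c_jh_j^\alpha$ for all $j$, and $r(v)=\infty$ otherwise. Then (J) holds. The state equation decouples into rescaled copies of (23), and
$$
J(v)=\sum_jc_j^2J_{h_j}(v_j/c_j).
$$
The optimal controls are exactly the sequences $(c_ju_{h_j})_j$ formed from minimizers of the $J_{h_j}$. Both assertions now follow from (25). ∎

Theorem 8 uses rough data. The next theorem shows that the limiting exponent $1/2$ cannot be passed even when there is no forcing term and no constraint. A function $\psi$ has *finite 2-variation* if the sums $\sum_i|\psi(t_{i+1})-\psi(t_i)|^2$ are bounded over all partitions of $[0,T]$. This class contains all functions that are Hölder continuous of order $1/2$.

**Theorem 9.** *Let $\psi:[0,T]\to\mathbb R$ have finite 2-variation. There are a Lipschitz convex function $\phi$ on $\mathbb R^2$ and a point $z_d\in\mathbb R^2$ such that the problem*
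$$
\text{minimize }\ |x(T)-z_d|^2+\int_0^T|v|^2dt\quad\text{subject to}\quad x'+\partial\phi(x)\ni v,\quad x(0)=0,\tag{26}
$$
*has a unique optimal control, and its first component is $\psi$.*

*Proof.* Let $w(t)$ be the supremum of the above sums over partitions of $[0,t]$. Then $|\psi(t)-\psi(s)|^2\le w(t)-w(s)$ for $s\le t$. For a large constant $c$, put
$$
\chi=(c^2+2w-\psi^2)^{1/2},\qquad u=(\psi,\chi).
$$
For $s\le t$,
$$
|\chi(t)-\chi(s)|\le\frac{\sqrt{w(T)}+\sup|\psi|}{\inf\chi}\,\big(w(t)-w(s)\big)^{1/2}.
$$
Choose $c$ so large that the fraction is at most $1$. Since $|u|^2=c^2+2w$, we obtain
$$
|u(t)-u(s)|^2\le|u(t)|^2-|u(s)|^2,\qquad s\le t.\tag{27}
$$

Put $b=u/2$, $\bar x(t)=\int_0^tb$ and $E(t)=\int_0^t|b|^2$. Define the Lipschitz convex function
$$
\phi(z)=\sup_{t\in[0,T]}\big[E(t)+(b(t),z-\bar x(t))\big].
$$
For all $t,t'\in[0,T]$,
$$
E(t')-E(t)-(b(t),\bar x(t')-\bar x(t))=\frac12\int_t^{t'}\big[|b(s)|^2-|b(t)|^2+|b(s)-b(t)|^2\big]ds .
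$$
By (27), the integrand is nonnegative for $s>t$ and nonpositive for $s<t$. So the oriented integral is nonnegative. It follows that $\phi(\bar x(t))=E(t)$ and $b(t)\in\partial\phi(\bar x(t))$ for every $t$. Thus $\bar x$ is the state belonging to the control $u$.

Put $z_d=\bar x(T)+u(T)$. Let $v$ be any control, and write $x'+\xi=v$ with $\xi\in\partial\phi(x)$. The chain rule $\frac d{dt}\phi(x)=(\xi,x')$ [11, Lemma 3.3] shows that the cost of $v$ equals
$$
\int_0^T|x'-\xi|^2dt+4\phi(x(T))+|x(T)-z_d|^2 .\tag{28}
$$
The strictly convex function $4\phi+|\cdot-z_d|^2$ attains its minimum at $\bar x(T)$, because $4b(T)+2(\bar x(T)-z_d)=0$. The integral in (28) vanishes for $v=u$. Hence $u$ is optimal.

For any optimal $v$, (28) forces $x(T)=\bar x(T)$ and $x'=\xi$. By monotonicity, $|x-\bar x|$ is then nondecreasing. It vanishes at $T$, so $x=\bar x$ and $v=2x'=u$. ∎

Identity (28) is the classical time reversal identity for gradient systems [13]. The associated action functional for nonsmooth convex potentials is studied in [14].

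**Corollary 10.** *There is a problem of the form (26) whose unique optimal control $u$ is continuous and nowhere differentiable, and does not belong to $H^{1/2}$. On no subinterval does $u$ agree almost everywhere with a function of bounded variation.*

*Proof.* Take $T=\pi$ and $\psi(t)=\sum_{j\ge0}2^{-j/2}\cos2^jt$. This function is Hölder continuous of order $1/2$ and nowhere differentiable [15]. Its cosine coefficients satisfy $\sum_nn|\hat\psi(n)|^2=\infty$, so $\psi\notin H^{1/2}(0,\pi)$. The proof of Theorem 9 works with $w(t)=Ct$, which makes $u$ continuous. A continuous function that agrees almost everywhere with a function of bounded variation has bounded variation itself, and is then differentiable almost everywhere. ∎

**Remark 11.** For (26), an optimality condition of the type in [1] reads $u=-p$, where $p$ is the adjoint state. By Corollary 10, the derivative of such a $p$ need not be a measure on any subinterval. So no choice of a measure in place of the term $D(\partial\phi)^0(x)^*p$ gives an adjoint equation valid for all convex potentials. We do not claim that this example satisfies the additional differentiability hypothesis (F2) of [1].

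## 5. Approximation of Optimal Control Problems

In this section $f$ is Lipschitz on $[0,T]\times V$ and (I) holds. Let $\tau=T/m$ and $t_n=n\tau$. For a $\tau$-step control $v$ with value $v_n$ on $(t_{n-1},t_n]$, consider
$$
\frac{X_n-X_{n-1}}\tau+AX_n+\Xi_n=f(t_n,X_n)+Bv_n,\qquad \Xi_n\in\partial\phi(X_n),\qquad X_0=x_0 .\tag{29}
$$
For small $\tau$, each step is a strongly monotone variational inequality and has a unique solution. Let $X(v)$ be the piecewise linear interpolant, and put
$$
J_\tau(v)=\ell(X(v))+\int_0^Tr(v)\,dt .
$$
The reduction to (5) applies to (29) without change.

**Lemma 12.** *Let $0\le\sigma<1/2$. For small $\tau$ and every $\tau$-step control $v$,*
$$
\|X(v)-x(v)\|_{\mathcal X}\le C\tau^{1/2+\sigma}(1+|v|_\sigma).\tag{30}
$$

*Proof.* Let $g$ be the step function with values $g_n=f(t_n,X_n)+Bv_n$ for $1\le n\le m$, and $g_n=0$ otherwise. Testing (29) with $X_n$ and using the discrete Gronwall inequality gives $|g|_0\le C(1+|v|_0)$. Put $X_n=\Xi_n=0$ for $n\le0$, and let $\bar X=X_n$ on $(t_{n-1},t_n]$. We first prove
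$$
\|X(v)-\Sigma g\|_{\mathcal X}+\|\bar X-\Sigma g\|_{L^2(0,T;V)}\le C\tau^{1/2+\sigma}|g|_\sigma.\tag{31}
$$

Let $\tilde g$ be the square integrable step function on the grid $\tau\mathbb Z$ that satisfies
$$
\tfrac18\tilde g_{n-1}+\tfrac34\tilde g_n+\tfrac18\tilde g_{n+1}=g_n .
$$
It is obtained from $g$ by the Fourier multiplier $4/(3+\cos\tau\lambda)$. This multiplier is at most $2$ and differs from $1$ by at most $C\min(\tau^2\lambda^2,1)$. Hence $|\tilde g|_\sigma\le2|g|_\sigma$, and $\tilde g-g=W'$ with $|W|_0\le C\tau^{1+\sigma}|g|_\sigma$. Let $(z,\zeta)$ solve (6) with data $\tilde g$. Theorem 3(2) with $k=\tau$ gives
$$
\|z-\Sigma g\|_{\mathcal X}\le C\tau^{1/2+\sigma}|g|_\sigma.\tag{32}
$$

Let $P$ denote averaging over centered intervals of length $\tau$, and put
$$
Z_n=Pz(t_n),\qquad z_n=P^2z(t_n-\tau/2),\qquad \zeta_n=P^2\zeta(t_n-\tau/2).
$$
Apply $P^2$ to the equation for $z$ and evaluate at $t_n-\tau/2$. By the choice of $\tilde g$,
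$$
\frac{Z_n-Z_{n-1}}\tau+Az_n+\zeta_n=g_n .\tag{33}
$$
Put $D(t,s)=\phi(z(t))-\phi(z(s))-(\zeta(s),z(t)-z(s))\ge0$. For almost all $t,s$ and every $y\in V$,
$$
\phi(y)\ge\phi(z(t))+(\zeta(s),y-z(t))-D(t,s).
$$
Average in $t$ with the weight defining $Z_n$, and in $s$ with the weight defining $\zeta_n$. By Jensen's inequality, $\zeta_n$ is an $\eta_n$-subgradient at $Z_n$, where $\eta_n$ is the corresponding average of $D$.

The joint weight is at most $\tau^{-2}$, and is supported where $|t-t_n|\le\tau/2$ and $|t-s|\le2\tau$. Hence (9), applied to $z$, gives
$$
\tau\sum_n\big(\eta_n+\|Z_n-z_n\|^2\big)\le\frac1\tau\int_{|k|\le2\tau}\big(N(k)+\|\delta_kz\|_0^2\big)dk\le C\tau^{1+2\sigma}|g|_\sigma^2 .
$$
Put $e_n=X_n-Z_n$. Subtract (33) from (29), test with $e_n$, and use (16). For $n\le m$,
$$
|e_n|^2-|e_{n-1}|^2+\omega\tau\|e_n\|^2\le2\tau\eta_n+C\tau\|Z_n-z_n\|^2 .
$$
Since $e_n\to0$ as $n\to-\infty$, summation yields
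$$
\sup_{n\le m}|e_n|^2+\tau\sum_{n\le m}\|e_n\|^2\le C\tau^{1+2\sigma}|g|_\sigma^2 .
$$
For $t\in(t_{n-1},t_n]$, both $Z_n-z(t)$ and $Z_{n-1}-z(t)$ are averages of $\delta_kz(t)$ over $|k|\le2\tau$ with density at most $1/\tau$. Thus (9) and (32) complete the proof of (31).

Now put $\rho=g-Bv-f(\cdot,\Sigma g)$ on $(0,T)$. Then $|\rho|\le C(\tau+\|\bar X-\Sigma g\|)$, so
$$
|\rho|_0\le C\tau^{1/2+\sigma}(1+|g|_\sigma).\tag{34}
$$
We have $g=Bv+\Pi_\tau f(\cdot,\Sigma g)+\Pi_\tau\rho$. Using (12), Lemma 5, and the case $\sigma=0$ of (34), we obtain
$$
|g|_\sigma\le C|v|_\sigma+C(1+|g|_0)+C\tau^{-\sigma}|\rho|_0\le C(1+|v|_\sigma).
$$
Finally, $\Sigma g$ solves (1) with $Bv+\rho$ in place of $Bv$. Lemma 2, (31) and (34) give (30). ∎

**Theorem 13.** *Assume (I) and (J). Let $f$ be Lipschitz on $[0,T]\times V$, let $\ell\ge0$, and suppose that $J$ attains its minimum. Let $v_\tau$ be $\tau$-step controls with $J_\tau(v_\tau)\le\inf J_\tau+\tau$. Then, for every $\alpha<1$ and all small $\tau$,*
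$$
|\inf J_\tau-\min J|\le C_\alpha\tau^\alpha,\qquad J(v_\tau)-\min J\le C_\alpha\tau^\alpha .\tag{35}
$$
*Moreover, the controls $v_\tau$ are bounded in $H^s(0,T;Y)$ for every $s<1/2$.*

*Proof.* Fix $\sigma\in(0,1/2)$ and put $\theta=\theta(\sigma)$. Note that $\theta>\sigma$ and $2\theta\ge1/2+\sigma$. Let $u$ minimize $J$. By Theorem 7, (17) and Lemma 12,
$$
\inf J_\tau\le J_\tau(\Pi_\tau u)\le J(u)+C\tau^{1/2+\sigma}.\tag{36}
$$
Write $v=v_\tau$. Since $\ell\ge0$ and $r$ is strongly convex, (36) bounds $|v|_0$ independently of $\tau$. Put $\varepsilon=J(v)-J(u)\ge0$. Lemma 12 and (36) give
$$
\varepsilon\le C\tau^{1/2+\sigma}(1+|v|_\sigma).\tag{37}
$$
Since $J(\Pi_hv)\ge J(u)$, Lemma 6 gives
$$
|v-\Pi_hv|_0^2\le C\big(\varepsilon+h^{2\theta}(1+|v|_\sigma)\big),\qquad 0<h\le T.
$$
Let $h_j=2^j\tau$ for $0\le j\le j_0$, where $T/2<h_{j_0}\le T$. Then
$$
v=\Pi_{h_{j_0}}v+\sum_{j<j_0}(\Pi_{h_j}v-\Pi_{h_{j+1}}v).
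$$
The $j$th summand is an $h_j$-step function whose $L^2$ norm is at most $|v-\Pi_{h_{j+1}}v|_0$. By (18),
$$
|v|_\sigma\le C+C\sum_{j<j_0}h_j^{-\sigma}\big(\sqrt\varepsilon+h_j^\theta(1+|v|_\sigma)^{1/2}\big)\le C\big(1+\tau^{-\sigma}\sqrt\varepsilon+|v|_\sigma^{1/2}\big).
$$
The norm $|v|_\sigma$ is finite because $v$ is a step function. Therefore
$$
|v|_\sigma\le C(1+\tau^{-\sigma}\sqrt\varepsilon).\tag{38}
$$
Substituting in (37) gives $\varepsilon\le C\tau^{1/2+\sigma}+C\sqrt{\tau\varepsilon}$, and so $\varepsilon\le C\tau^{1/2+\sigma}$. By (38), $|v|_\sigma\le C$. Lemma 12 then gives
$$
\inf J_\tau\ge J_\tau(v)-\tau\ge J(u)-C\tau^{1/2+\sigma}.
$$
Together with (36), this proves the theorem, since $\sigma<1/2$ was arbitrary. ∎

**Remark 14.** For autonomous problems we have not decided whether (3) holds at the endpoint $\theta=1/2$. Theorem 7 gives every smaller exponent, and Corollary 10 excludes every larger one. We have also not decided whether (35) holds with $\alpha=1$. Controllers that are bounded only into $V^*$ are not covered.
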